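# An interior point filter line search method with inexact data: convergence down to the noise level

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global convergence theorem of Costa and Fernandes is strengthened for a modified form of their method, with new filter margins and an explicit restoration phase. Gradients, constraint values and Jacobians may carry arbitrary errors of a small, unknown size $\eta$. Assume locally Lipschitz gradients, bounded primal points, and a Mangasarian–Fromovitz condition that also excludes infeasible stationary points. Then, for large $N$, the iterate held after $N$ evaluations has KKT residual $O(\eta+N^{-1/2})$. No method can improve the order in $\eta$. With locally Lipschitz Hessians and a linear independence condition, the bound becomes $O(\eta+N^{-4/7})$. If the errors tend to zero, however slowly, every limit point is a KKT point. An example shows that the unmodified method can cycle.

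**Keywords:** nonlinear programming, interior point method, filter method, noisy evaluations

## INTRODUCTION

This paper determines the accuracy that an interior point filter method can reach from inexact data. Costa and Fernandes [1] combine a primal-dual iteration with a filter [2] built from the three KKT residuals, so that the objective is never evaluated. Their main result, Theorem 3 of [1], asserts that the feasibility and centrality measures tend to zero, and that the optimality measure does so along a subsequence. It assumes exact data, Lipschitz second derivatives, bounded primal-dual iterates and uniform conditions on the Hessian approximations. The related theorems of [3, 4] also give one stationary limit point.

For exact data more is now known. The objective-function-free method of [5] has the rate $N^{-1/2}$ for full rank Jacobians. Under nonconvex inequality constraints, [6] obtains the complexities $O(\varepsilon^{-2})$ and, with Lipschitz Hessians, $O(\varepsilon^{-7/4})$. These are the optimal orders for unconstrained problems [7, 8], and we claim no novelty for the exponents.

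For inexact data, the closest works known to us are the SQP method of [9] and the interior point method of [10]. They relax a merit function test by an amount computed from known error bounds. Such a test compares the error $\eta$ in function values with a decrease that is quadratic in the stationarity measure. It therefore certifies stationarity only to order $\sqrt\eta$.

We reach order $\eta$, at the rates known for exact data, without knowledge of $\eta$ or of any problem constant. Only the faster rate needs linear independence. To our knowledge, this is the first global bound that is linear in all three data errors under a Mangasarian–Fromovitz condition.

One consequence concerns problems in which both the objective and the constraints are sampled. On a bounded region, an $\varepsilon$-KKT point then costs $O(\varepsilon^{-4}\log\varepsilon^{-1})$ samples. The earlier bounds that we know, under other regularity conditions, have order $\varepsilon^{-6}$ [11] or $\varepsilon^{-5}$ [12]. The lower bound without constraints has order $\varepsilon^{-4}$ [13].

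Our results concern a modified algorithm. Some change is necessary, because Example 1 below contradicts Theorem 3 of [1] as stated. Our constraint qualification takes the place of the bounded multipliers and the successful restoration presupposed in [1].

The problem is
$$\min_{x\in\mathbb R^n}F(x)\quad\text{s.t.}\quad h(x)\ge0,\tag{1}$$
where $F:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ are continuously differentiable, and $A$ is the Jacobian of $h$. The $N$th *evaluation* returns estimates $\tilde g,\tilde h,\tilde A$ of $\nabla F,h,A$ at the requested point. The errors in $\tilde g$, in each $\tilde h_i$ and in each row of $\tilde A$ have Euclidean norm at most $\eta_N\le1$. They are otherwise arbitrary.

## THE MODIFIED INTERIOR POINT FILTER LINE SEARCH METHOD

Let $u=(x,w,y)$, with slacks $w>0$ and multipliers $y>0$. Put $W=\operatorname{diag}(w_i)$ and $e=(1,\dots,1)^T$. For a barrier parameter $\mu>0$, the residuals of [1] are
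$$\rho=w-h(x),\qquad\gamma_w=\mu W^{-1}e-y,\qquad\sigma=\sigma(x,y)=\nabla F(x)-A(x)^Ty.$$
The measures of [1] are $\theta_{feas}=\|\rho\|$, $\theta_c=\|\gamma_w\|$ and $\theta_{op}=\frac12\|\sigma\|^2$. The KKT residual of (1) is
$$E(u)=\max\{\|\rho\|,\ w^Ty,\ \|\sigma\|\}.$$
All of these refer to the true functions. A tilde marks a quantity computed from an evaluation.

The search direction $\Delta_k=(\Delta x,\Delta w,\Delta y)$ is that of [1]:
$$\begin{bmatrix}-B_k&\tilde A^T\\ \tilde A&\mu^{-1}W^2\end{bmatrix}\begin{bmatrix}\Delta x\\ \Delta y\end{bmatrix}=\begin{bmatrix}\tilde\sigma\\ \tilde\rho+\mu^{-1}W^2\gamma_w\end{bmatrix},\qquad\Delta w=\mu^{-1}W^2(\gamma_w-\Delta y).\tag{2}$$
Here $B_k$ is any symmetric positive definite matrix, with no uniform bounds. The filter entries are the vectors
$$\tilde\theta(u)=\big(\|\tilde\rho\|,\ \max\{\|W\gamma_w\|,\|\gamma_w\|^4\},\ \|\tilde\sigma\|\big).$$
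The second component controls both complementarity and $\theta_c$.

Fix $\Gamma\ge1$, $\beta\in(0,1)$ and an integer $\ell\ge1$. Start from any $u_0$ with $w_0,y_0>0$, with $\mu=1$, an empty filter and one evaluation at $x_0$. Iteration $k$ has four steps.

1. Add $\tilde\theta(u_k)$ to the filter and solve (2). For $k\ge1$, reuse the evaluation with which $u_k$ was accepted.
2. Try at most $\ell$ points $u=u_k+\alpha\Delta_k$ with $w,y>0$. Accept as $u_{k+1}$ the first one for which $\|\tilde\theta(u)\|_\infty\le\Gamma\mu$ and, for every filter entry $\theta'$, some component satisfies $\tilde\theta_i(u)\le\theta'_i-\beta\mu$.
3. If no point is accepted, obtain $u_{k+1}$ from the restoration phase.
4. Record $\mu_{k+1}=\mu$. If $\|\tilde\theta(u_{k+1})\|_\infty\le\mu$, halve $\mu$ and empty the filter.

The restoration phase consists of *attempts*, and each attempt consists of *sweeps*. An attempt has a parameter $\nu\ge2$ and an integer parameter $1\le K\le\mu^{-1/4}$. Put $r=\mu K/(4\nu)$, $V=r/\nu$, $R=KV$ and $\delta=r/\sqrt\mu$. Then
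$$V=\frac{\mu K}{4\nu^2},\qquad R=\frac{4r^2}{\mu}\le\frac{\sqrt\mu}{4\nu^2},\qquad\delta\le\frac{\mu^{1/4}}{4\nu}\le\frac18.\tag{3}$$
For a real number $a$ define
$$\psi(a)=\min\{\nu t-\mu\log w-\mu\log t:\ w-t=a,\ w,t>0\}.$$
The minimizer $(w(a),t(a))$ is the unique positive solution of $w-t=a$ and $\mu/w+\mu/t=\nu$.

A sweep starts from a point $z$ and a running estimate $a\in\mathbb R^m$ of $h(z)$.

**S1.** Evaluate at $z$, and replace each $a_i$ by its projection onto $[\tilde h_i-\mu/\nu,\ \tilde h_i+\mu/\nu]$. Set
$$w_i^0=w(a_i),\quad t_i^0=t(a_i),\quad y_i^0=\mu/w_i^0,\quad\omega_i=\max\{w_i^0,t_i^0\},\quad\Omega=\operatorname{diag}(\omega_i).$$
Also set $z^0=z$, $v^0=0$ and $p^0=0$.

**S2.** For $j=0,\dots,K-1$, obtain $\tilde g^j,\tilde A^j$ at $x^j=z^j+v^j/2$, using the evaluation of S1 when $j=0$. Solve
$$\begin{bmatrix}-4\nu^2I&(\tilde A^j)^T\\ \tilde A^j&\Omega^2/(4\mu)\end{bmatrix}\begin{bmatrix}d^j\\ y^{j+1}-y^0\end{bmatrix}=\begin{bmatrix}\tilde g^j-(\tilde A^j)^Ty^0-4\nu^2v^j\\ -p^j\end{bmatrix},\tag{4}$$
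and put
$$z^{j+1}=z^j+\alpha_jd^j,\qquad p^{j+1}=p^j+\alpha_j\tilde A^jd^j,\qquad v^{j+1}=2\alpha_jd^j-v^j.$$
Take $\alpha_j=1$ if this gives
$$\nu^2\|v^{j+1}\|^2+\mu\|\Omega^{-1}p^{j+1}\|^2<r^2.\tag{5}$$
Otherwise take $\alpha_j\in(0,1]$ giving equality in (5). In that case the sweep is *cut*, and the next sweep starts from $(z^{j+1},a+p^{j+1})$.

**S3.** If all $K$ steps satisfy (5), the sweep is *complete*. Write $\langle\cdot\rangle$ for the mean over $j=0,\dots,K-1$, and define $\bar u$ by
$$\bar x=\langle x^j\rangle,\qquad\bar w=w^0+\tfrac12\langle p^j+p^{j+1}\rangle,\qquad\bar y=\langle y^{j+1}\rangle.$$
Evaluate at $\bar x$ and end the attempt. It *succeeds* if $\bar w,\bar y>0$ and $\|\tilde\theta(\bar u)\|_\infty\le\mu$.

Every attempt starts from $(z,a)=(x_k,0)$ and is abandoned after $\lceil2\nu^2/r^2\rceil$ cut sweeps. Its number of evaluations is therefore at most
$$K\lceil2\nu^2/r^2\rceil+1\le34\,\nu^4/(\mu^2K).\tag{6}$$
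The restoration phase runs two sequences of attempts, one with $K=1$ and one with $K=\lfloor\mu^{-1/4}\rfloor$, giving them one evaluation each in turn. In both sequences $\nu$ takes the values $2;\ 2,4;\ 2,4,8;\dots$. The first successful $\bar u$ becomes $u_{k+1}$.

The decisive feature is S1. A measured constraint value is ignored unless it disagrees with the running estimate by more than $\mu/\nu$. As Lemma 3 will show, the errors then cost $O(\eta)$ per unit of distance travelled, rather than $O(\eta)$ per step.

Several ingredients are borrowed:

- Filters on several residuals appear in [14], and $\psi$ is an elastic barrier as in [15].
- Undamped momentum with averaging, and its analysis by the trapezoidal rule, come from the unconstrained method of [16].
- Inner function values are tracked through Jacobians, with the tracking error in the merit function, in [17].
- Step S1 combines slack resetting [18] with the dead zone of adaptive control [19].

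The basic properties of a sweep hold whatever data the evaluations return.

**Theorem 1** *Every sweep is well defined, with $\|v^j\|\le V$ and $\|\Omega^{-1}p^j\|\le\delta$. All $x^j$ and $z^j$ lie within distance $R$ of $z$, and $\sum_j\|z^{j+1}-z^j\|\le R$.*

*(i) If the sweep is cut after $J$ steps, then*
$$\sum_{j<J}(\tilde g^j)^T(z^{j+1}-z^j)-(y^0)^Tp^J+\mu\|\Omega^{-1}p^J\|^2\le-r^2.$$

*(ii) If the sweep is complete, then $\tilde\sigma^j=\tilde g^j-(\tilde A^j)^Ty^{j+1}$ satisfies $\|\tilde\sigma^j\|\le\mu K$ and $\|\langle\tilde\sigma^j\rangle\|\le\mu/2$.*

*Proof.* The matrices in (2) and (4) have definite diagonal blocks of opposite signs, so they are nonsingular. Inequality (5) holds at $\alpha_j=0$, so the required $\alpha_j$ exists by continuity. The stated bounds follow from the choice of $\alpha_j$ and the identities
$$z^{j+1}-z^j=\tfrac12(v^j+v^{j+1}),\qquad z^{j+1}=x^j+\tfrac12v^{j+1},\qquad x^{j+1}=x^j+v^{j+1}.\tag{7}$$

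Let $Q(p)=-(y^0)^Tp+2\mu\|\Omega^{-1}p\|^2$. System (4) says that
$$\tilde\sigma^j+4\nu^2(d^j-v^j)=0,\qquad y^{j+1}=-\nabla Q(p^j+\tilde A^jd^j).\tag{8}$$
Consider the convex function
$$\phi(\alpha)=\alpha(\tilde g^j)^Td^j+Q(p^j+\alpha\tilde A^jd^j)-Q(p^j)+\nu^2\|2\alpha d^j-v^j\|^2-\nu^2\|v^j\|^2.$$
It vanishes at $0$. By the convexity of $Q$ and (8),
$$\phi(1)\le(d^j)^T[\tilde\sigma^j+4\nu^2(d^j-v^j)]=0.$$
Hence $\phi(\alpha_j)\le0$. Summing over $j<J$ and using equality in (5) at the last step gives (i).

In a complete sweep, (8) gives $\tilde\sigma^j=-2\nu^2(v^{j+1}-v^j)$. Thus $\langle\tilde\sigma^j\rangle=-2\nu^2v^K/K$, and (ii) follows from (3). ∎

## GLOBAL CONVERGENCE TO THE NOISE LEVEL

Write $a^\pm=\max\{\pm a,0\}$, and let $c(x)=\|h(x)^-\|_1$ be the constraint violation. Put $M=1+\max\{c(x_0),m(\Gamma+1)\}$. The analysis uses three assumptions.

**H1** *The gradients of $F$ and of the $h_i$ are locally Lipschitz continuous.*

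**H2** *A compact set $Z$ contains every point with $c(x)\le M$ at which an evaluation is requested.*

**H3** *The Mangasarian–Fromovitz condition holds at the feasible points of $Z$, and no infeasible point of $Z$ is stationary for $c$.*

Assumption H2 is automatic when $\{x:c(x)\le M\}$ is bounded, for instance when the constraints include upper and lower bounds on all variables. The next assumption is needed only for the faster rate.

**H4** *The functions $F$ and $h_i$ have locally Lipschitz Hessians. At every $x\in Z$, the gradients of the constraints with $h_i(x)=0$ are linearly independent.*

Let $L\ge1$ bound $|f|$, $\|\nabla f\|$ and the Lipschitz constant of $\nabla f$ on every closed unit ball centred in $Z$, for $f=F,h_1,\dots,h_m$. Under H4, let it also bound the Lipschitz constant of $\nabla^2f$ there.

Assumption H3 says exactly that the continuous function
$$\pi(x)=\min\big\{\|A(x)^T\xi\|+\xi^Th(x)^++(e-\xi)^Th(x)^-:\ \xi\in[0,1]^m,\ \|\xi\|_\infty\ge\tfrac14\big\}$$
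has no zero in $Z$. Let $\pi_0>0$ be its minimum on $Z$. Under H4, compactness also gives $\tau>0$ such that
$$\|A(x)^T\xi\|+\|\operatorname{diag}(h(x))\,\xi\|\ge\tau\|\xi\|\qquad(x\in Z,\ \xi\in\mathbb R^m).\tag{9}$$
For $k\ge1$ we have $c(x_k)\le\|\rho\|_1\le m(\Gamma+1)$. So every iterate satisfies $c(x_k)\le M-1$ and $x_k\in Z$.

The first lemma limits the work done by the line search.

**Lemma 1** *Each value of $\mu$ is used in at most $(\Gamma/\beta+1)^3+1$ iterations. Only the last of them can call the restoration phase.*

*Proof.* Cover $[0,\Gamma\mu]^3$ by at most $(\Gamma/\beta+1)^3$ half-open cubes of side $\beta\mu$. Two vectors $\tilde\theta$ accepted in Step 2 for the same $\mu$ cannot share a cube. When the restoration phase returns a point, $\mu$ is halved. ∎

Next we collect the properties of the elastic barrier.

**Lemma 2** *Let $w=w(a)$, $t=t(a)$ and $\omega=\max\{w,t\}$. Then $\min\{w,t\}\le2\mu/\nu\le\omega$, the function $\psi$ is $\nu$-Lipschitz, and*
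$$\psi(a+p)\le\psi(a)-\frac\mu wp+\frac{\mu p^2}{\omega^2}\qquad\text{for }|p|\le\omega/2,\tag{10}$$
$$-|a|\le\psi(a)-\nu a^-\le3+2\log\nu.\tag{11}$$

*Proof.* The equation $\mu/w+\mu/t=\nu$ gives $\omega\ge2\mu/\nu$ and $s:=\min\{w,t\}\in(\mu/\nu,2\mu/\nu]$. It also gives $\psi'(a)=-\mu/w\in(-\nu,0)$.

For (10), insert the pair $(w+p,t)$ in the definition of $\psi(a+p)$ if $w\ge t$, and the pair $(w,t-p)$ otherwise. Then use $-\log(1+q)\le-q+q^2$ for $|q|\le\frac12$.

Finally, $\psi(a)-\nu a^-=\nu s-\mu\log s-\mu\log(|a|+s)$. Since $s,\mu\le1$, this lies between $-\log(1+|a|)$ and $2+2\mu\log(\nu/\mu)$, which gives (11). ∎

Call an attempt *good* if the following three conditions hold:

- **G1** $\nu>\max\{M,\ 7mL/\pi_0,\ 3mL+m(7+2\log\nu)\}$.
- **G2** All its evaluations have errors at most $\hat\eta=\mu/(32m\nu)$.
- **G3** Either $K=1$, or H4 holds and $\nu^2\ge12mL/\tau$.

The algorithm never checks these conditions. The following lemma, which contains the main argument, shows that a good attempt decreases a merit function that is never computed.

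**Lemma 3** *Under H1–H3, a good attempt reaches a complete sweep. That sweep starts at a point $z\in Z$, and $\|a-h(z)\|_\infty\le2\mu/\nu$ after S1.*

*Proof.* Define
$$\Phi(z,a)=F(z)+\sum_i\psi(a_i)+\nu\|a-h(z)\|_1.$$
Since $\hat\eta\le\mu/\nu$, the interval in S1 contains the true value $h_i(z)$. The projected $a_i$ therefore lies between the old $a_i$ and $h_i(z)$, within $2\mu/\nu$ of the latter. If $a_i$ moves by a distance $b$, then $\nu|a_i-h_i(z)|$ falls by exactly $\nu b$, while $\psi(a_i)$ rises by at most $\nu b$. Hence S1 never increases $\Phi$.

Now take a sweep that starts at $z\in Z$ and is cut after $J$ steps. Let $f$ be any of $F,h_1,\dots,h_m$. By (7),
$$\sum_{j<J}\nabla f(x^j)^T(z^{j+1}-z^j)=\sum_{j=1}^{J-1}\tfrac12\big(\nabla f(x^{j-1})+\nabla f(x^j)\big)^Tv^j+\tfrac12\nabla f(x^{J-1})^Tv^J.$$
The last term differs from $f(z^J)-f(x^{J-1})$ by at most $LV^2/8$. If $K=1$, the sum on the right is empty. Otherwise H4 holds, and the trapezoidal rule shows that its $j$th term differs from $f(x^j)-f(x^{j-1})$ by at most $LV^3/12$. Since $JV\le R\le1$, the left side differs from $f(z^J)-f(z)$ by at most $LV^2/4$.

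Replacing the true gradients by their estimates changes the left side by at most $\hat\eta R$. With $D=LV^2/4+\hat\eta R$, we obtain
$$F(z^J)-F(z)\le\sum_{j<J}(\tilde g^j)^T(z^{j+1}-z^j)+D,\qquad|h_i(z^J)-h_i(z)-p_i^J|\le D.$$
Combine these bounds with (10) and Theorem 1(i). Using $1+m\nu\le2m\nu$, (3) and G1, we get
$$\Phi(z^J,a+p^J)-\Phi(z,a)\le-r^2+2m\nu D=-r^2+\frac{mL}{2\nu}r^2+\frac{r^2}4\le-\frac{r^2}2.\tag{12}$$

By Lemma 2, the value of $\Phi$ after the first execution of S1 is at most $L+\nu(M-1)+m(7+2\log\nu)$. For $z$ within distance $1$ of $Z$, the same lemma gives
$$\Phi(z,a)\ge F(z)+\sum_i\psi(h_i(z))\ge\nu c(z)-(m+1)L.$$
Suppose that the first $s$ sweeps start in $Z$ and are cut, and let $z$ be the point they reach. Then (12) and G1 yield
$$sr^2/2+\nu c(z)<\nu M<\nu^2.$$
Thus $s<2\nu^2/r^2$, so the attempt is not abandoned. Also $c(z)<M$, so the next sweep starts in $Z$. The first sweep starts at $x_k\in Z$, and induction shows that a complete sweep must occur. ∎

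The averages formed in that sweep pass the test in S3.

**Lemma 4** *Under H1–H3, every good attempt succeeds.*

*Proof.* Consider the complete sweep of Lemma 3, and put $q^j=\Omega^{-1}p^j$. By (8), $y^j=y^0-4\mu\Omega^{-1}q^j$. Since $\mu/\omega_i=\min\{y_i^0,\nu-y_i^0\}$ and $\|q^j\|\le\frac18$,
$$|y_i^j-y_i^0|\le\tfrac12\min\{y_i^0,\nu-y_i^0\}.\tag{13}$$
The same bound holds for $\bar y$, so all these multipliers lie in $(0,\nu)^m$. For such multipliers, the computed and true values of $\sigma$ differ by at most $2m\nu\hat\eta=\mu/16$. Theorem 1(ii) therefore gives
$$\|\langle\sigma(x^j,y^{j+1})\rangle\|\le9\mu/16.\tag{14}$$

*Sign of $a$.* Suppose that some $a_i<0$. Then $y_i^0>\nu/2$, so $\xi=\bar y/\nu$ is admissible in the definition of $\pi$. By (14),
$$\|A(z)^T\bar y\|\le L+1+m\nu LR\le3mL.$$
For every $l$, we have $a_l^+\le w_l^0$ and $a_l^-\le t_l^0$, so (13) gives $\xi_la_l^++(1-\xi_l)a_l^-\le3\mu/(2\nu)$. Replacing $a_l$ by $h_l(z)$ adds at most $2\mu/\nu$. Hence $\pi(z)\le7mL/\nu<\pi_0$, a contradiction.

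It follows that $a\ge0$. Consequently $\omega_i=w_i^0$, $t_i^0\le2\mu/\nu$ and $y_i^0\le\nu/2$ for all $i$.

*Centrality.* Let $\hat q=\frac12\langle q^j+q^{j+1}\rangle$ and $\bar q=\langle q^{j+1}\rangle$. Both have norm at most $\delta$. We have $\bar w_i=w_i^0(1+\hat q_i)>0$ and $\bar y_i=y_i^0(1-4\bar q_i)$. At $\bar u$, therefore,
$$(W\gamma_w)_i=\mu(4\bar q_i-\hat q_i+4\hat q_i\bar q_i),\qquad(\gamma_w)_i=y_i^0\Big(4\bar q_i-\frac{\hat q_i}{1+\hat q_i}\Big).$$
By (3), $\|W\gamma_w\|\le6\mu\delta\le\mu$ and $\|\gamma_w\|\le3\nu\delta\le\mu^{1/4}$.

*Feasibility.* The update of $p^j$ gives
$$|p_i^j-\nabla h_i(z)^T(z^j-z)|\le(\hat\eta+LR)R.$$
By (7), $\frac12\langle z^j+z^{j+1}\rangle=\bar x+v^K/(4K)$. Use $w^0=a+t^0$ and expand $h_i(\bar x)$ about $z$ to obtain
$$|\bar w_i-h_i(\bar x)|\le t_i^0+|a_i-h_i(z)|+(\hat\eta+LR)R+\frac{LV}{4K}+\frac{LR^2}2\le\frac{5\mu}\nu.$$
The last step uses (3) and $L\le\nu$. Hence $\|\tilde\rho\|\le6\sqrt m\,\mu/\nu\le\mu$.

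*Optimality.* If $K=1$, then $(\bar x,\bar y)=(x^0,y^1)$, and (14) gives $\|\tilde\sigma\|\le10\mu/16$.

Let $K>1$, so that H4 holds. Write
$$\sigma(\bar x,\bar y)=\langle\sigma(x^j,y^{j+1})\rangle+\big[\sigma(\bar x,\bar y)-\langle\sigma(x^j,\bar y)\rangle\big]+\big\langle(A(x^j)-A(z))^T(y^{j+1}-\bar y)\big\rangle.\tag{15}$$
The Jacobian of $\sigma(\cdot,\bar y)$ is $2m\nu L$-Lipschitz, and $\langle\|x^j-\bar x\|^2\rangle\le R^2$. Expansion about $\bar x$ bounds the square bracket by $m\nu LR^2\le\mu/16$.

To treat the last term of (15), note that Theorem 1(ii) gives
$$\|\sigma(z,y^{j+1})\|\le\mu K+\mu/16+2m\nu LR\le2\sqrt\mu.$$
Thus $\|A(z)^T(y^j-y^l)\|\le4\sqrt\mu$ for $1\le j,l\le K$. Moreover $|h_i(z)|\le|a_i|+2\mu/\nu\le2\omega_i$, so
$$\|\operatorname{diag}(h(z))(y^j-y^l)\|\le8\mu\|q^j-q^l\|\le2\sqrt\mu.$$
By (9), $\|y^{j+1}-\bar y\|\le6\sqrt\mu/\tau$. The last term of (15) is then at most $6mLR\sqrt\mu/\tau\le\mu/8$, by (3) and G3.

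Adding (14), these two bounds and the error of the evaluation at $\bar x$ gives $\|\tilde\sigma\|\le13\mu/16$. ∎

The last lemma passes from computed residuals to true ones. It also bounds the multipliers.

**Lemma 5** *Assume H1–H3. Let $u_k$, $k\ge1$, be accepted using an evaluation with error at most $\eta\le1$, and suppose that $m(\Gamma\mu_k+2\eta)\le\pi_0/2$. With $Y=2[L+(m+1)(\Gamma+1)]/\pi_0$,*
$$\|y_k\|_\infty\le Y,\qquad E(u_k)\le m(\Gamma+1)\mu_k+m(1+Y)\eta.$$

*Proof.* From $\|\tilde\theta(u_k)\|_\infty\le\Gamma\mu_k$ we get
$$\|\rho\|_1\le m(\Gamma\mu_k+\eta),\qquad w_k^Ty_k\le m(\Gamma+1)\mu_k,\qquad\|\sigma\|\le\Gamma\mu_k+(1+m\|y_k\|_\infty)\eta.$$
Take $\xi=y_k/\|y_k\|_\infty$ in the definition of $\pi(x_k)$. Since $\xi^Th^++(e-\xi)^Th^-\le\xi^Tw_k+\|\rho\|_1$, we find
$$\pi_0\le\frac{L+(m+1)(\Gamma+1)}{\|y_k\|_\infty}+m(\Gamma\mu_k+2\eta).$$
This proves the bound on $y_k$. The bound on $E$ follows from the first display. ∎

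We can now prove the main result. Let $u_{[N]}$ be the latest iterate accepted within the first $N$ evaluations, counting those of the restoration phase. The measure $\theta_c(u_k)$ is formed with $\mu_k$.

**Theorem 2** *Suppose H1–H3 hold.*

*(i) If $\eta_N\to0$, then every restoration phase terminates, $\{u_k\}$ is bounded, $\mu_k\to0$, and*
$$\lim_{k\to\infty}\theta_{feas}(u_k)=\lim_{k\to\infty}\theta_c(u_k)=\lim_{k\to\infty}\theta_{op}(u_k)=0.$$
*Every limit point of $\{u_k\}$ is a KKT point of (1).*

*(ii) There is a constant $C$, depending only on $m,L,M,\pi_0,\Gamma,\beta,\ell$, with the following property. If $\eta_1,\dots,\eta_N\le\eta$, then*
$$E(u_{[N]})\le C\,(\eta+N^{-1/2})$$
*whenever the right side is at most $1$.*

*(iii) If H4 also holds, then (ii) holds with $N^{-4/7}$ in place of $N^{-1/2}$, and with $C$ depending also on $\tau$.*

*Proof.* Let $\bar\nu$ be the smallest power of two satisfying G1. For (iii), require also $\bar\nu^2\ge12mL/\tau$.

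(i) During a restoration phase, $\mu$ is fixed and every attempt is finite. If the phase never ended, the attempt with $(\nu,K)=(\bar\nu,1)$ would be repeated infinitely often. It would eventually be good, contrary to Lemma 4.

So there are infinitely many iterations, and Lemma 1 gives $\mu_k\to0$. By Lemma 5, $\{y_k\}$ is bounded and $E(u_k)\to0$. Also $\theta_c(u_k)\le(\Gamma\mu_k)^{1/4}$. Finally, $x_k\in Z$ and $w_k-h(x_k)\to0$, so $\{u_k\}$ is bounded. Its limit points are KKT points by continuity.

(ii) and (iii). Put $\lambda=2$ and $K=1$ for (ii). Put $\lambda=7/4$ and $K=\lfloor\mu^{-1/4}\rfloor\ge\frac12\mu^{-1/4}$ for (iii).

Suppose that $\mu\ge32m\bar\nu\eta$ and that the errors stay at most $\eta$. By Lemma 4, a restoration phase ends no later than its first attempt with parameters $(\bar\nu,K)$. Sum (6) over the attempts up to that one, and double the result to account for the other sequence. The phase uses at most
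$$68\,(16/15)^2\,\bar\nu^4/(\mu^2K)\le160\,\bar\nu^4\mu^{-\lambda}$$
evaluations. By Lemma 1 and a geometric sum, the work for all the parameter values $1,\frac12,\dots,\mu$ is finished within $C_1\mu^{-\lambda}$ evaluations. Here $C_1$ depends only on $\bar\nu,\Gamma,\beta,\ell$.

Now let $\mu$ be the value in force after $N$ evaluations. The work for this value is unfinished, so either $\mu<32m\bar\nu\eta$ or $N<C_1\mu^{-\lambda}$. In both cases,
$$\mu\le32m\bar\nu\eta+(C_1/N)^{1/\lambda}.\tag{16}$$
For $C$ large enough, the condition $C(\eta+N^{-1/\lambda})\le1$ and (16) imply $\mu<1$ and $2m(\Gamma\mu+\eta)\le\pi_0/2$. Then $u_{[N]}=u_k$ for some $k\ge1$ with $\mu_k\le2\mu$. Lemma 5 and (16) give the claimed bound, after enlarging $C$ if necessary. ∎

Thus the lower limit of [1] becomes a limit, with no second derivatives, no uniform conditions on $B_k$ and no assumed bound on the multipliers. With persistent errors, the last restoration phase may never end. The run can nevertheless be stopped at any sufficiently late time, because the iterate it holds satisfies (ii).

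The linear dependence on $\eta$ has a direct consequence for sampled data.

**Corollary 1** *Assume H1–H3 with $Z=\{x:c(x)\le M\}$ compact. Suppose that independent unbiased samples of $(\nabla F,h,A)$ can be drawn at every point, with mean squared Euclidean error at most a known $s^2>0$. For $\varepsilon,\zeta\in(0,\frac12)$, a point with $E(u)\le\varepsilon$ is obtained with probability at least $1-\zeta$ from $O\big((1+s^2)\,\varepsilon^{-4}\log\frac1{\varepsilon\zeta}\big)$ samples.*

*Proof.* Put $N=\lceil(2C/\varepsilon)^2\rceil$ and $\eta=N^{-1/2}$. We use the median-of-means device of [20]. For each evaluation, form $q=\lceil8\log(N/\zeta)\rceil$ means of $\lceil36s^2N\rceil$ samples each. Return a mean that lies within $2\eta/3$ of more than half of the means, or any mean if none does.

By Chebyshev's inequality, each mean has error at most $\eta/3$ with probability at least $\frac34$. By Hoeffding's inequality, more than half of them do so with probability at least $1-e^{-q/8}$, conditionally on the past. In that event the returned mean has error at most $\eta$. A union bound over the $N$ evaluations and Theorem 2(ii) finish the proof. ∎

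## EXAMPLES

No numerical experiments were performed. The following three examples, which can be checked by hand, delimit Theorem 2.

**Example 1: the original method can cycle with exact data.** Let $n=m=1$ and
$$F(x)=16\kappa\sqrt{1+3x^2},\qquad h(x)=1-2x^2,\qquad u_0=(1,7,3\kappa),\qquad\mu=21\kappa,$$
where $\kappa>0$. This is a strictly feasible convex problem. No rule for $\mu$ is prescribed in [1]. Here $\mu$ may be held fixed or set to $w^Ty/m$.

At $u_0$ we have $\rho=8$, $\gamma_w=0$, $\sigma=36\kappa$ and $A=-4$. The Hessian of the Lagrangian is $18\kappa$. With this value for $B_0$, system (2) gives $\Delta_0=(-2,0,0)$, and the derivative of $\theta_{op}$ along $\Delta_0$ is $-1296\kappa^2$. Since $\theta_{feas}=8$, the switching conditions (6) of [1] fail for small $\kappa$, whatever their constants.

The trial point $(-1,7,3\kappa)$ passes the centrality test in (5) of [1], because both sides are zero. Every region forbidden by that filter requires $\theta_c>0$, so the point is accepted. By symmetry the next step returns to $u_0$, and the cycle repeats. The BFGS update gives the same run, since the secant slope is also $18\kappa$.

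Assumptions A1–A4 of [1] hold near the segment joining the two points. Yet $\theta_{feas}=8$ and $\theta_{op}=648\kappa^2$ for all $k$.

**Example 2: the order $\eta$ is optimal.** Let $0<\eta\le\frac12$, $F(x)=x$ and $h(x)=(x-b,\,1-x)$, with $b=\pm\eta$. Both problems satisfy H1–H4 with constants independent of $\eta$. Let the evaluations return the data for $b=0$. Then no method can distinguish the two problems.

If $w,y\ge0$ and $E(u)\le\varepsilon\le\frac12$, then $y_1\ge\frac12$ and $w_1\le2\varepsilon$. Hence $-\varepsilon\le x-b\le3\varepsilon$. This can hold for both values of $b$ only if $\varepsilon\ge\eta/2$. So every output has $E\ge\eta/2$ for one of the two problems.

**Example 3: avoiding objective values is not enough.** For $0<s\le1$, minimize $x_3$ subject to
$$h_\pm(x)=x_3\mp2sx_1-(s\mp x_1)x_2\ge0.$$
The Mangasarian–Fromovitz condition holds uniformly, because $\partial h_\pm/\partial x_3=1$. At the points $(\pm s,0,0)$, let the derivatives be exact and let $\tilde h=2h$. The error is $\eta=2s^2$.

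Consider the SQP iteration with unit matrix and unit steps. At $(s,0,0)$, the subproblem $\min\{d_3+\frac12\|d\|^2:\tilde h+Ad\ge0\}$ has the solution $d=(-2s,0,0)$, with multipliers $(1,0)$. By symmetry, the iteration alternates between the two points.

At $(s,0,0)$ we have
$$\sigma=\big(2s(y_+-y_-),\ 2sy_-,\ 1-y_+-y_-\big),$$
so $\sigma_1+2\sigma_2+2s\sigma_3=2s$ for every $y$. Therefore $\|\sigma\|\ge2s/3=\sqrt{2\eta}/3$ throughout the run. An iteration that uses each measured constraint value directly can thus stall at order $\sqrt\eta$.

## CONCLUSIONS

Under H1–H3, the modified three-component filter method has only KKT limit points when the data errors vanish. When small errors persist, it reaches a KKT residual proportional to their size, which is the best possible order. It does so at the rate $N^{-1/2}$, or $N^{-4/7}$ under H4, without knowing the error level.

These guarantees come from the restoration phase. The filter admits quasi-Newton steps without weakening them, but we do not prove that those steps improve the rate. The restoration phase was designed for the proof and its constants are large, so its practical value remains to be tested.
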